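# BDD-Based Bucket Elimination Beyond the Complete Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mengel showed that BDD-based bucket elimination refutes the pigeonhole formula $\mathrm{PHP}_n$ in polynomial time when the elimination order may differ from the BDD order. We extend his theorem to graph pigeonhole formulas. If the graph has $m$ vertices and there is an edge between any $t$ holes and any $t$ pigeons, then the same two orders give time $(2+m/t)^{O(t)}$. His theorem is the case $t=1$. For random graphs with $n$ holes, $n+1$ pigeons and edge probability $n^{-1/6}\le p<1$, we prove a matching lower bound for all pairs of orders: with high probability, the best possible runtime is $n^{\Theta(1+\log n/\log(1/(1-p)))}$. We also show that every single order needs time $2^{\Omega(n)}$ on $\mathrm{PHP}_n$, which proves a conjecture of Mengel.

## 1 Introduction

Bucket elimination with binary decision diagrams (BDDs) is a satisfiability algorithm due to Pan and Vardi [10]. It turns each clause into a BDD and places it in the bucket of its earliest variable in a given *elimination order*. The buckets are then processed in that order. At the bucket of $x$, the algorithm conjoins the contents one at a time and stops if the result is $0$. Otherwise it quantifies $x$ existentially and moves the result to the bucket of its earliest variable, discarding it if it is the constant $1$. All BDDs respect a fixed *BDD order*. In *single-order* bucket elimination, the two orders coincide.

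Mengel [9] proved that eliminating pigeon by pigeon, with BDDs ordered hole by hole, refutes $\mathrm{PHP}_n$ in polynomial time. He also showed that these orders take exponential time on a restriction of $\mathrm{PHP}_n$, and that each takes exponential time on $\mathrm{PHP}_n$ when used alone. Bryant [4] confirmed the behavior on $\mathrm{PHP}_n$ experimentally. Mengel asked whether every graph pigeonhole formula has a good pair of orders, and conjectured that $\mathrm{PHP}_n$ has no good single order.

We first generalize the upper bound. A bipartite graph is *$t$-joined* if there is an edge between any set of $t$ holes and any set of $t$ pigeons, so the complete bipartite graphs are exactly the $1$-joined ones. On $t$-joined graphs with $m$ vertices, Mengel's orders take time $(2+m/t)^{O(t)}$ (Theorem 3). In particular, they tolerate random restrictions. Set each variable of $\mathrm{PHP}_n$ to $0$ independently with probability $q$. With high probability, the runtime is polynomial for $q\le n^{-\Omega(1)}$, quasi-polynomial for constant $q<1$, and $2^{o(n)}$ whenever $(1-q)n\to\infty$.

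Next we show that, for $1-q\ge n^{-1/6}$, no pair of orders improves the exponent on these random formulas by more than a constant factor (Theorem 8). This answers Mengel's question negatively. Almost all subgraphs of $K_{n,n+1}$ have optimal runtime $n^{\Theta(\log n)}$, and some need time $2^{\Omega(n^{1/6}\log^2 n)}$.

Finally, we prove his conjecture with the lower bound $2^{\lfloor n/7\rfloor-1}$ for $n\ge140$ (Theorem 13). Two orders are therefore exponentially stronger than one.

In the related setting of BDD proof systems, $\mathrm{PHP}_n$ is hard with conjunction alone [13] and easy when quantification is added [5]. Lower bounds with quantification are known for other formulas [12], including the binary pigeonhole principle [8]. BDDs for matroids, which arise implicitly below, are studied in [7]. Our counting draws on work on the boolean-width of random graphs [11, 1], where the absence of large edgeless pairs of sets is used to count unions of neighborhoods. Here we must count matching conditions instead and, for the lower bound, find a hard subgraph inside an arbitrary run.

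## 2 Preliminaries

Let $G=(A,B,E)$ be a bipartite graph with *holes* $A$ and *pigeons* $B$. We write $N(\cdot)$ for neighborhoods in $G$ and $N_S(\cdot)$ for neighborhoods in an edge set $S\subseteq E$. An edge *covers* its endpoints and *avoids* any set that contains neither of them.

All BDDs are ordered and reduced. Conjoining two BDDs and quantifying one variable take polynomial time [3]. The conjunctions within a bucket may be performed in any order.

A *cut* divides the BDD order into a prefix and a suffix. Assigning the variables of the prefix gives a *subfunction* at that cut. The *width* of a function is the largest number of distinct subfunctions at one cut. A function of width $w$ in $k$ variables has a BDD with between $w$ and $wk+2$ nodes. The width of a conjunction is at most the product of the widths. A conjunction of clauses $\bar x\lor\bar y$ that all share the same $x$ has width at most $3$.

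## 3 An Upper Bound for Joined Graphs

We use the edges of $G$ as variables. The formula $G\text{-PHP}$ has, for each pigeon $j$, the clause $\mathrm{ALO}_j$, which is the disjunction of the edges at $j$. It also has a *hole clause* $\bar e\lor\bar f$ for any two distinct edges at the same hole. We assume $|A|<|B|$, so the formula is unsatisfiable. We also assume that no pigeon is isolated, since otherwise there is an empty clause. The formula $\mathrm{PHP}_n$ is the case $G=K_{n,n+1}$.

Number the holes and the pigeons arbitrarily. As in [9], the order $\pi_r$ sorts edges by hole and then by pigeon, while $\pi_c$ sorts them by pigeon and then by hole.

We begin by describing a run with arbitrary orders. For $S\subseteq E$, let $\mathrm{AMO}_S$ be the conjunction of the hole clauses that contain a variable of $S$. For $P\subseteq B$, put
$$g_{S,P}:=\exists S\,\Big(\mathrm{AMO}_S\land\bigwedge_{j\in P}\mathrm{ALO}_j\Big).$$
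Edges outside $S$ are called *remaining*. An assignment to them leaves a vertex *exposed* if no edge with value $1$ covers it. The next lemma extends the description in [9] for the complete graph.

**Lemma 1.** *An assignment satisfies $g_{S,P}$ if and only if $S$ contains a matching of the exposed pigeons of $P$ into the exposed holes.*

*Proof.* Given such a matching, set its edges to $1$ and the rest of $S$ to $0$. This satisfies all the clauses. Conversely, in a satisfying extension every exposed pigeon of $P$ has an edge in $S$ with value $1$. By $\mathrm{AMO}_S$, all other edges at the hole of that edge have value $0$. So these holes are distinct and exposed. ∎

A BDD can stop depending on a variable and then skip that variable's bucket. The following invariant accounts for this.

**Lemma 2.** *Let $S$ be a prefix of the elimination order. If the run eliminates $S$ without stopping, then $B$ has a partition into* parts *such that:*

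1. *the unprocessed buckets contain exactly the hole clauses with no variable in $S$ and the functions $g_{S,P}\not\equiv1$, where $P$ is a part;*
2. *if $Q$ is a union of parts, then $g_{S,Q}$ is the conjunction of the $g_{S,P}$ over the parts $P\subseteq Q$.*

*The run does eliminate $S$ without stopping whenever $g_{S,B}$ is satisfiable.*

*Proof.* For $S=\emptyset$, take singletons. Let $x$ be the next variable, let $S'=S\cup\{x\}$, and let $K$ be the conjunction of the hole clauses in the bucket of $x$. Then $\mathrm{AMO}_{S'}=\mathrm{AMO}_S\land K$, and $K$ has no variable in $S$. So for every $P\subseteq B$,
$$g_{S',P}=\exists x\,(g_{S,P}\land K).$$
Since $x=0$ satisfies $K$, we have $g_{S',P}=g_{S,P}$ whenever $g_{S,P}$ does not depend on $x$.

Merge the parts whose functions depend on $x$ into one set $P^*$, which is dropped if it is empty. By (2), the algorithm replaces the bucket of $x$ by $g_{S',P^*}$, which proves (1). If $Q$ is a union of other parts, then $g_{S,Q}$ does not depend on $x$. Hence $g_{S',Q}=g_{S,Q}$ and $g_{S',P^*\cup Q}=g_{S',P^*}\land g_{S',Q}$, which proves (2).

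If the run stops at $x$, then $g_{S',P^*}\equiv0$, and so $g_{S'',B}\equiv0$ for all $S''\supseteq S'$. ∎

**Theorem 3.** *Let $G$ be $t$-joined and have $m$ vertices. With BDD order $\pi_r$ and elimination order $\pi_c$, bucket elimination refutes $G\text{-PHP}$ in time $(2+m/t)^{O(t)}$.*

The main step is to bound what a BDD must remember about the holes it has read.

**Lemma 4.** *Consider a $t$-joined graph with at most $m$ vertices, with pigeon set $J$ and with holes partitioned into $L$ and $R$. For $X\subseteq L$ and $Y\subseteq R$, let $f_X(Y)=1$ if and only if $J$ can be matched into $X\cup Y$. Then there are at most $(2+m/t)^{O(t)}$ distinct functions $f_X$.*

*Proof.* If $|J|<3t$, replace $t$ by $3t$. We may thus assume that $|J|<t$ or $|J|\ge3t$. We use a standard closure argument for expanders; compare [2].

**Claim 5.** *Let $U$ and $V$ be vertex sets on opposite sides with $|V|\ge3t$. There is $U_0\subseteq U$ with $|N(U_0)\cap V|\le|U_0|<t$ such that every $U'\subseteq U\setminus U_0$ with $|U'|<t$ has at least $|U'|$ neighbors in $V\setminus N(U_0)$.*

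*Proof.* Choose $U_0$ maximal subject to $|N(U_0)\cap V|\le|U_0|<t$. If some $U'$ violates the claim, then $U_0\cup U'$ has fewer than $|U_0\cup U'|<2t$ neighbors in $V$. By maximality it has at least $t$ elements. But it has no edge to at least $t$ vertices of $V$, a contradiction. ◁

We have $f_X(Y)=0$ if and only if one of the following holds:

- **(a)** some $J'\subseteq J$ with $|J'|<t$ has fewer than $|J'|$ neighbors in $X\cup Y$;
- **(b)** $|J|\ge3t$, and some $Z\subseteq X\cup Y$ with $|Z|<t$ satisfies $|X|+|Y|-|J|<|Z|-|N(Z)|$.

Indeed, if a set $J'$ of size at least $t$ violates Hall's condition, then $Z=(X\cup Y)\setminus N(J')$ witnesses (b). Conversely, Hall's condition is violated by $J'$ in (a) and by $J\setminus N(Z)$ in (b).

Suppose that $|X|\ge3t$. Claim 5 with $(U,V)=(J,X)$ gives a set $J_0$. If $J'$ witnesses (a), then so does $J'\cap J_0$, because removing $J'\setminus J_0$ removes at least as many neighbors as pigeons. So (a) depends on $X$ only through $J_0$ and $N(J_0)\cap X$, each of size less than $t$.

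If $|J|\ge3t$, Claim 5 with $(U,V)=(L\cup R,J)$ gives a set $Z_0$ that is independent of $X$. For the same reason, if $Z$ witnesses (b), then so does $Z\cap Z_0$. So (b) depends on $X$ only through $|X|$ and $X\cap Z_0$.

Let $\sigma(k)\le(e+em/k)^k$ be the number of vertex sets of size at most $k$. Counting the sets $X$ with $|X|<3t$ separately, we get at most $\sigma(3t)+(m+1)2^t\sigma(2t)$ functions. Since $m+1\le(1+m/t)^t$, the lemma follows. ∎

*Proof of Theorem 3.* Consider the bucket of an edge at pigeon $j$. Every later pigeon $j'$ is still a singleton part with function $\mathrm{ALO}_{j'}$, which lies in a later bucket. By Lemma 2, each BDD built at this step is therefore a function $g_{S,P}$, possibly conjoined with hole clauses that share a variable. Here $P\subseteq\{1,\dots,j\}$, and $S$ contains all edges at pigeons before $j$. It suffices to bound the width of $g_{S,P}$.

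Consider the two graphs formed by $S$ on $A\cup P$ and on $A\cup(P\setminus\{j\})$. Both are $(t+1)$-joined, since only $j$ can have lost edges. Take a cut of $\pi_r$ within the edges of hole $i$, and let $L$ consist of the holes before $i$. An assignment to the prefix determines the set $X$ of exposed holes in $L$. By Lemma 1, its subfunction is determined by whether it covers $i$, whether it covers $j$, and the functions $f_X$ of the two graphs.

By Lemma 4, the width is $(2+m/t)^{O(t)}$. The run performs $m^{O(1)}$ BDD operations, and this bound absorbs all factors polynomial in $m$. ∎

Let $G_{n,p}$ be the random subgraph of $K_{n,n+1}$ that keeps each edge independently with probability $p=p(n)\in(0,1)$. Put
$$q:=1-p,\qquad \tau:=1+\frac{\ln n}{\ln(1/q)}.$$

**Corollary 6.** *With probability $1-o(1)$, the orders of Theorem 3 refute $G_{n,p}\text{-PHP}$ in time $n^{O(\tau)}$. If $pn\to\infty$, then with probability $1-o(1)$ the time is also $\exp(O(\ln^2(pn)/p))=2^{o(n)}$.*

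*Proof.* The graph fails to be $t$-joined with probability at most $\binom{n+1}{t}^2q^{t^2}$. This tends to $0$ for $t=\lceil3\ln(n+1)/\ln(1/q)\rceil$. If $pn\to\infty$, it also tends to $0$ for $t=\lceil3\ln(pn)/p\rceil$. ∎

## 4 A Matching Lower Bound for All Pairs of Orders

Given a prefix $S$ of the elimination order, a cut *splits* a vertex if the vertex has remaining edges on both sides of the cut. The lower bounds in [9] restrict an intermediate BDD to the function $\bigwedge_i(x_i\lor y_i)$ or its negation. We first give a criterion for doing this under arbitrary orders.

**Lemma 7.** *Let $S$ be a prefix of the elimination order, let $z$ be a vertex, and let $I\subseteq N_S(z)$ have size $k\ge2$. Suppose that, for some cut, every $v\in I$ has a remaining edge $e_v$ before the cut and a remaining edge $f_v$ after it. Suppose also that there is a set $C$ of remaining edges avoiding $I\cup\{z\}$ such that:*

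1. *$C$ covers the other endpoints of all the $e_v$ and $f_v$;*
2. *the vertices outside $I\cup\{z\}$ that $C$ does not cover have a perfect matching in $S$.*

*Then the run builds a BDD with at least $2^{k-1}$ nodes.*

*Proof.* Set $C$ to $1$, and set all other remaining edges except the $e_v$ and $f_v$ to $0$. The exposed vertices are those matched in (2), the vertex $z$, and each $v\in I$ with $e_v=f_v=0$. If exactly one $v\in I$ is exposed, the exposed vertices have a perfect matching in $S$. So $g_{S,B}$ is satisfiable, and Lemma 2 applies.

Suppose that $z$ is a pigeon. If no vertex of $I$ is exposed, there are too few exposed holes. So $g_{S,B}$ restricts to $\neg\bigwedge_{v\in I}(e_v\lor f_v)$. The function of every part not containing $z$ restricts to $1$. Hence the part of $z$ has the same restriction as $g_{S,B}$.

Suppose that $z$ is a hole. Fix some $v_0\in I$ to be exposed, and let $P$ be its part. If no other vertex of $I$ is exposed, then $g_{S,P}=1$. If exactly one other is exposed, then $g_{S,B}=0$ by counting, while the exposed pigeons other than $v_0$ can be matched. So all other parts evaluate to $1$, and $g_{S,P}=0$. Exposing more pigeons keeps this value at $0$. Hence $g_{S,P}$ restricts to $\bigwedge_{v\ne v_0}(e_v\lor f_v)$.

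In both cases, the function of one part has at least $2^{k-1}$ subfunctions at the cut. ∎

**Theorem 8.** *Let $n^{-1/6}\le p<1$. With probability $1-o(1)$, bucket elimination on $G_{n,p}\text{-PHP}$ takes time $n^{\Omega(\tau)}$ for every pair of orders.*

*Proof.* Put $s=\lfloor(\tau-1)/50\rfloor$. Reading the input takes time $n$, so it suffices to find a BDD with $n^{s/4}$ nodes when $s\ge1$. In that case $q\ge q^s\ge n^{-1/50}$. Let $n$ be large, and put
$$t=\lceil n^{0.17}\rceil,\qquad r=\lceil n^{0.22}\rceil,\qquad d=\lceil n^{0.45}\rceil,\qquad h=\lceil n^{0.65}\rceil.$$
With probability $1-o(1)$, the graph has the following properties.

- **(R1)** Let $X$ be a set of at least $t$ vertices on one side. On the other side, fewer than $t$ vertices have fewer than $p|X|/2$ neighbors in $X$, and fewer than $t$ have fewer than $q^2|X|$ non-neighbors in $X$.
- **(R2)** All degrees are at least $n^{5/6}/2$. For $u,z,w$ on the same side with $w\notin\{u,z\}$, we have $|(N(u)\cap N(z))\setminus N(w)|\ge n^{2/3}/4$.

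For (R1), let $\rho=\min(p,q)\ge n^{-1/6}$. Between $t$ given holes and $t$ given pigeons, count the edges if $\rho=p$ and the non-edges otherwise. By Chernoff's bound, the count lies in $[\rho t^2/2,\,3\rho t^2/2]$ except with probability $2e^{-\rho t^2/12}$. In that range, the edge density is at least $p/2$ and the non-edge density is at least $q^2$. A union bound over at most $(n+1)^{2t}$ choices, followed by averaging for larger sets, gives (R1). Property (R2) follows from Chernoff's bound, since $p^2qn\ge n^{2/3}/2$.

Fix such a graph and any two orders. Suppose that every BDD in the run has fewer than $n^{s/4}$ nodes. As $s\le n^{1/6}\ln n$, this is less than $2^{r-1}$. So the hypotheses of Lemma 7 never hold with $k=r$.

Let $S$ be the shortest prefix of the elimination order in which both sides have a vertex of degree at least $d$. On one side, call it $U$, all $S$-degrees are at most $d$. Call the other side $V$. Either side may be the pigeons.

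Call a vertex *heavy* if it has fewer than $h$ remaining edges, and let $F$ be the set of heavy vertices. Heavy vertices have $S$-degree at least $n^{5/6}/3$, so $F\subseteq V$. Since $|S|\le d(n+1)$, we have $|F|=O(n^{0.62})=o(h)$. We will use two observations.

- **(O1)** If $|W|<h$, every non-heavy vertex outside $W$ has a remaining edge that avoids $W$. If also $F\subseteq W$, then setting exactly the remaining edges that avoid $W$ to $1$ leaves exactly $W$ exposed.
- **(O2)** If $|Z|<h$, we can greedily match $F\setminus Z$ along $S$ to vertices outside $Z$. Write $M(Z)$ for the vertex set of such a matching.

Exposing $M(\emptyset)$ satisfies $g_{S,B}$, so Lemma 2 applies to $S$.

**Claim 9.** *Two pigeons with a common $S$-neighbor lie in the same part.*

*Proof.* Let $j$ and $j'$ be distinct $S$-neighbors of a hole $i$, and let $Z=\{i,j,j'\}$. Expose $Z\cup M(Z)$. There are too few exposed holes, so $g_{S,P}=0$ for some part $P$. If either $j$ or $j'$ is left out, the exposed pigeons can be matched. Hence $P$ contains both. ◁

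**Claim 10.** *A cut splits fewer than $r$ vertices of $N_S(y)$ if $y\in U$, and fewer than $r+|F|$ if $y\in V$.*

*Proof.* Otherwise, take a set $I'\subseteq N_S(y)$ of exactly that many split vertices. For each of them, choose one remaining edge on each side of the cut. Let $O$ be the set of other endpoints of these edges. It lies on the side of $y$ and does not contain $y$.

For each heavy $u\in O$, discard one vertex of $I'$ that is joined to $u$ by a chosen edge. This happens only if $y\in V$, so we can keep a set $I$ of exactly $r$ vertices. Put
$$W=I\cup\{y\}\cup M(I'\cup O\cup\{y\}),$$
and let $C$ consist of all remaining edges that avoid $W$. Then $|W|<h$ and $O\cap W=\emptyset$. Every heavy vertex outside $W$ lies in $O$ and is covered by its edge to a discarded vertex. By (O1), $C$ covers all other vertices outside $W$. So Lemma 7 applies with $k=r$, a contradiction. ◁

We use Claim 10 to find a subgraph whose edges have all been eliminated.

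**Claim 11.** *There are vertices $z\in V$ and $z'\in U$, disjoint sets $L,R\subseteq N_S(z)$ with $|L|=\lfloor d/4\rfloor$, a set $J\subseteq N_S(z')$ with $|J|=r$, and a cut such that:*

1. *all remaining edges at $L$ come before the cut, and all those at $R$ come after it;*
2. *every edge of the graph between $L$ and $J$ lies in $S$;*
3. *for each $w\in J$, every $u\in(J\cup F)\setminus\{w\}$ has at least $r+|F|$ neighbors in $R\setminus N(w)$.*

*Proof.* Choose $z\in V$ and $z'\in U$ of $S$-degree at least $d$, with $z$ heavy if $F\ne\emptyset$. Sort the vertices of $N_S(z)$ by the position of their last remaining edge in the BDD order.

Let $L_1$ consist of the first $\lfloor d/4\rfloor$ vertices. Cut just after their last remaining edge, and discard the vertices that this cut splits. Repeat this on the vertices that are left, obtaining $L_2$ and a second cut. Let $R$ be the set of vertices left after that. The second cut satisfies (1) for both $L=L_1$ and $L=L_2$. By Claim 10,
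$$|N_S(z)\setminus R|\le d/2+2(r+|F|).$$

A vertex with remaining edges to both $L_1$ and $L_2$ is split by the first cut, so $N_S(z')$ contains fewer than $r$ such vertices. Hence, for some $L\in\{L_1,L_2\}$, there is a set $T\subseteq N_S(z')\setminus\{z\}$ with $|T|\ge d/3$ and no remaining edge to $L$. Every $J\subseteq T$ satisfies (2).

If $z$ is heavy, then $|N(z)\setminus R|=O(h)=o(n^{2/3})$. By (R2), any $r$ vertices of $T$ satisfy (3).

Otherwise $F=\emptyset$ and $|R|\ge d/3$. By (R1), after deleting fewer than $t$ vertices from $T$, every $w\in T$ has $|R\setminus N(w)|\ge q^2d/3\ge t$. Draw an arc from $w$ to each other $u\in T$ that has fewer than $r$ neighbors in $R\setminus N(w)$. Since $pq^2d/6=\Omega(n^{0.28})$ exceeds $r$, (R1) shows that all out-degrees are below $t$. The underlying graph is therefore $2t$-colorable. It has an independent set of size at least $(d/3-t)/(2t)\ge r$, from which we choose $J$. ◁

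**Claim 12.** *There is a family $\mathcal X$ of at least $n^{s/4}$ subsets of $L$, each of size $s$ and matchable into $J$, such that the sets $N(X)\cap J$ for $X\in\mathcal X$ are pairwise distinct.*

*Proof.* Start with $J_0=J$. For $i=1,\dots,s$, choose $x_i\in L$ with at least one neighbor and at least $q^2|J_{i-1}|$ non-neighbors in $J_{i-1}$, and put $J_i=J_{i-1}\setminus N(x_i)$. We always have $|J_i|\ge q^{2s}r\ge n^{0.18}\ge t$. So (R1) leaves at least $|L|-2t$ choices at each step.

The $x_i$ are distinct, and we can match each $x_i$ into $J_{i-1}\setminus J_i$. By (R1), fewer than $t$ vertices of $L$ have no neighbor in $J_s$, so each set $J_s$ arises from at most $t^s$ sequences. Hence there are at least $((|L|-2t)/t)^s\ge n^{s/4}$ different sets $J_s$. ◁

For $X\in\mathcal X$, let $\alpha_X$ be the assignment to the remaining edges before the cut that gives value $1$ exactly to those avoiding $J\cup F\cup X$. We show that these assignments give distinct subfunctions of one BDD.

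Let $X\ne X'$ be in $\mathcal X$. Exchanging them if necessary, choose $w\in(J\cap N(X))\setminus N(X')$. Take a matching $\mu$ of $X$ into $J$ that covers $w$. One exists, because a matching that misses $w$ can be changed by rematching a neighbor of $w$ to $w$. By Claim 11(2), $\mu\subseteq S$.

By Claim 11(3), the vertices $u\in J\cup F$ that $\mu$ does not cover have pairwise distinct neighbors $y_u\in R\setminus N(w)$. Let $Y=\{y_u: uy_u\in S\}$. Define an assignment $\beta$ to the remaining edges after the cut. It gives value $1$ to those that avoid $J\cup F\cup Y$ and to the edges $uy_u\notin S$, and value $0$ to the rest. Put
$$V'=(J\cup F)\setminus\{u:uy_u\notin S\}.$$

By Claim 11(1) and (O1), the assignment $\alpha_X\cup\beta$ exposes exactly $V'\cup X\cup Y$. This set has a perfect matching in $S$, consisting of $\mu$ and the edges $uy_u\in S$. So the function of every part has value $1$.

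Likewise, $\alpha_{X'}\cup\beta$ exposes exactly $V'\cup X'\cup Y$. This set has equally many holes and pigeons, and $w\in V'$ has no neighbor in it. There are two cases.

- If $V$ is the pigeon side, let $P$ be the part containing $N_S(z')$, which exists by Claim 9. The pigeon $w\in P$ cannot be matched.
- If $U$ is the pigeon side, let $P$ be the part containing $N_S(z)$. It contains all exposed pigeons, and they cannot all be matched because the hole $w$ is unusable.

In either case $g_{S,P}(\alpha_{X'}\cup\beta)=0$, and $P$ does not depend on $X$ or $X'$. So $g_{S,P}$ has at least $n^{s/4}$ subfunctions at the cut, a contradiction. ∎

## 5 Every Single Order Is Exponential

We return to the complete graph. When the two orders coincide, Lemma 7 constrains the order in which later edges are eliminated. This leads to a second application of the lemma.

**Theorem 13.** *For $n\ge140$ and every variable order, single-order bucket elimination on $\mathrm{PHP}_n$ builds a BDD with at least $2^{\lfloor n/7\rfloor-1}$ nodes.*

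*Proof.* Put $k=\lfloor n/7\rfloor$ and $a=\lfloor2n/5\rfloor$, and suppose that all BDDs have fewer than $2^{k-1}$ nodes. Let $S_1$ be the shortest prefix in which some vertex $z$ has degree $a$. Let $X$ be the side of $z$ and $Y$ the other side.

**Claim 14.** *With respect to $S_1$, every cut splits fewer than $k$ vertices of $N_{S_1}(z)$.*

*Proof.* Otherwise, let $I$ consist of $k$ such vertices. Every vertex has at least $n-a>k$ remaining edges. So the remaining edges that avoid $I\cup\{z\}$ cover all vertices outside this set. Lemma 7 applies with the empty matching, a contradiction. ◁

Let $S_2\supsetneq S_1$ be the shortest prefix that contains all edges of some vertex $z'\in Y$. Any other vertex of $Y$ with an edge in $S_2\setminus S_1$ is split, with respect to $S_1$, by the cut just before the last edge of $S_2$. This is where we use that the orders coincide. By Claim 14, at least $a-k$ vertices of $N_{S_1}(z)$ have no edge in $S_2\setminus S_1$. Each of them has at least $|X|-a\ge\frac35|X|$ edges outside $S_2$.

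By averaging, some $x\in X$ is joined by edges outside $S_2$ to a set $Q$ of these vertices with
$$|Q|\ge\tfrac35(a-k)\ge k+1.$$
Note that $z'\notin Q$. Let $c\in Q$ be the vertex whose last edge comes first, and cut just after that edge. By Claim 14, some $c'\in Q\setminus\{c\}$ is not split, so all its remaining edges come after the cut.

At least $|X|-2a\ge k+1$ vertices are joined to both $c$ and $c'$ by edges outside $S_2$. Let $I$ consist of $k$ of them other than $x$. Then $I\subseteq X=N_{S_2}(z')$, and for each $v\in I$ the edges $vc$ and $vc'$ lie on opposite sides of the cut.

It remains to construct the set $C$ of Lemma 7. Choose $Q'\subseteq Q$ containing $c$ and $c'$ with $|Q'|=k+|Y|-|X|$, which is $k-1$ or $k+1$. The sets $X\setminus(I\cup\{x\})$ and $Y\setminus(Q'\cup\{z'\})$ have equal size, so the complete graph has a perfect matching $\mu$ between them.

Let $C$ consist of $\mu\setminus S_2$ and the edges from $x$ to $Q'$. It avoids $I\cup\{z'\}$ and covers $c$ and $c'$. The uncovered vertices outside $I\cup\{z'\}$ are perfectly matched by $\mu\cap S_2$. Lemma 7, applied to $S_2$ and $z'$, gives a contradiction. ∎

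The bound is optimal up to the constant in the exponent. By Lemma 1, a subfunction of $g_{S,P}$ is determined by the set of vertices that the prefix assignment covers. By Lemma 2, every pair of orders therefore refutes $\mathrm{PHP}_n$ in time $2^{O(n)}$.

## 6 Conclusion

The polynomial upper bound for $\mathrm{PHP}_n$ extends to all $t$-joined graphs with constant $t$, and the runtime grows at most as $(2+m/t)^{O(t)}$ in general. On random graphs with $p\ge n^{-1/6}$, adapting the orders to the instance gains at most a constant factor in the exponent. On $\mathrm{PHP}_n$ itself, polynomial time requires two different orders.

Our lower bound for pairs of orders does not cover sparser graphs. We leave open whether the second bound of Corollary 6 is tight for $p<n^{-1/6}$, and whether some graphs of bounded degree require time $2^{\Omega(n)}$ for all pairs of orders. It would also be interesting to know which of the bounds carry over to encodings with auxiliary variables, such as those used in [6].
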